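# Clearance Time in Networks of Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

A single crossbar switch can be emptied in exactly as many slots as there are packets at its heaviest port. This paper determines, up to logarithmic factors, how much longer a network of switches can take. Packets have unit size and fixed routes of at most $D$ hops that repeat no port. Buffers are unbounded, scheduling is centralized, and the heaviest port must handle $C$ packets. For input-queued switches and $D\ge5$, we show that $C+O(\sqrt{CD}\log D+D\log^2D)$ slots suffice, whatever the size of the network, and that some networks need $C+\Omega(\sqrt{CD}+D)$.

Output-queued switches give the store-and-forward model of Leighton, Maggs and Rao. There, for $D\ge2$, the worst-case excess over $C$ is $D+\min\{C^{1/3}D^{2/3},D^{3/2}\}$, up to factors polylogarithmic in $C$ and the number of ports. In particular, the classical bound $O(C+D)$ cannot be sharpened to $C+O(D)$.

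## 1 Introduction

An input-queued crossbar transfers one matching per time slot: each input sends at most one packet and each output receives at most one. The number of packets at the heaviest port is therefore a lower bound on the time needed to empty the switch. By König's theorem, this bound is attained. Gupta, Sanghavi and Shroff [10] identified the slot-by-slot policies that attain it, and showed that a large class of them is also throughput optimal. They asked how far this focus on the most congested constraints can be carried in other systems.

In a network, a packet crosses several switches in order. A heavy port can now be idle because its packets are still upstream, and a schedule that suits one switch may starve the next. In this paper we find the worst-case cost of this coupling.

### 1.1 Main Results

We consider an initial loading of packets with fixed routes, in a network with $n$ ports and unbounded buffers. No route uses a port twice.

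**Congestion:** The *weight* of a port is the number of packets whose routes use it. The congestion $C$ is the largest weight.

**Dilation:** Every route has at most $D$ hops.

**Excess:** If $\tau^*$ is the minimum clearance time, the excess is $\tau^*-C$. It is zero for a single switch.

Define
$$\Gamma=D+\min\{C^{1/3}D^{2/3},\,D^{3/2}\}.$$
Thus $\Gamma$ has order $D$ for $C\le D$, order $C^{1/3}D^{2/3}$ for $D\le C\le D^{5/2}$, and order $D^{3/2}$ for larger $C$. The main results are the following bounds on the excess, valid for every $C$.

| Switches | Every instance | Some feed-forward instance |
|---|---|---|
| Input-queued, $D\ge5$ | $O(\sqrt{CD}\log D+D\log^2D)$ (Thm. 1) | $\Omega(\sqrt{CD}+D)$ (Thm. 3) |
| Output-queued, $D\ge2$ | $O(\Gamma\log^2(2nC))$ (Thm. 2) | $\Omega(\Gamma/\sqrt{\log D})$ (Thm. 4) |

The lower bounds hold for all schedules, including those that reorder packets or idle on purpose. The networks in Theorem 4 have only $O(D^2)$ ports.

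We note three consequences.

* The two architectures separate. For each fixed $D\ge5$, the worst-case excess is $\Theta(\sqrt C)$ with input queues. With output queues it is $O(\log C)$, independently of $n$ (Thm. 2).
* Store-and-forward routing admits no bound $C+O(D^{3/2-\delta})$ with $\delta>0$.
* Applied to successive batches, the schedule of Theorem 1 is throughput optimal (Cor. 2).

A small example shows where time is lost. Take a $2\times2$ switch with heavy traffic on the edges $(1,1)$ and $(2,2)$, and a few packets on $(1,2)$ and $(2,1)$. If the latter cross in pairs, no port idles. If one crosses alone, an input and an output lose a slot for good. In isolation, pairing is easy. We connect such switches along an expander, so that most packets can be paired only if many are held back at once.

### 1.2 Related Work

Earlier bounds on clearance time in networks mostly concern output queues, and fall into two groups.

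* *Multiplicative bounds.* Leighton, Maggs and Rao [13] proved $\tau^*=O(C+D)$, and the constant was reduced in [17, 11]. Random initial delays bring the coefficient of $C$ close to one, at the price of a larger multiple of $D$; see, e.g., [3]. Optimizing that approach gives an excess of order $\sqrt{CD}+D$ up to logarithms, which Theorem 2 improves polynomially when $C$ is polynomially larger than $D$. Rothvoss [18] gave instances that need $(1+\epsilon)(C+D)$ slots for a small constant $\epsilon$. These have $C=\Theta(D)$. We know of no earlier lower bound on the excess that is superlinear in $D$.
* *Additive bounds.* Vector summation gives job-shop schedules whose excess is polynomial in the number of machines and the route length [20]. Fluid relaxations give an excess of $O(\sqrt C)$ [6] or $O(1)$ [7] for a fixed set of routes. These bounds grow polynomially with the number of machines or routes.

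Node-based scheduling was extended to general graphs with single-hop traffic by Sang, Gupta and Ji [19], who point to multi-hop evacuation as a further difficulty. Single-switch guarantees do not carry over automatically: local max-weight scheduling can be unstable in a network [1, 8].

Our proofs borrow several ideas. Refining a schedule from coarse to fine scales is from [13], and letting packets wait at the boundaries of nested route segments is from [18]. We replace their random choices by vector balancing [5, 2], which was applied to flow-time scheduling in [4]. The loss caused by unpaired packets in a $2\times2$ switch was used by Pa, Rajaraman and Stalfa [16] in a response-time lower bound.

## 2 Preliminaries

**Networks:** Each output port of a switch is wired to at most one input port of another. A packet may start at any input and leave at any output. A *hop* is the crossing of one switch by one packet. In an input-queued network, a hop uses one input port and one output port. In an output-queued network it uses only the output port, so ports are simply the links of a directed graph.

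A schedule assigns a slot $0,1,2,\dots$ to every hop. Slots must strictly increase along each route, and no port may be used twice in a slot. Time $t$ is the beginning of slot $t$.

**Notation:** Logarithms are to base 2, and powers of two are at least 1. All implied constants are absolute. We write $\Lambda=\log(2nC)$. In upper bounds we may assume $D\le n$, since no route repeats a port.

We use three known results.

**Lemma 1 (König; see [10]).** *A single switch whose heaviest port has $w$ waiting packets can be cleared in $w$ slots. Any policy that matches all heaviest ports in every slot does so.*

**Lemma 2 (Beck and Fiala [5]; Banaszczyk [2]).** *If $v_1,\dots,v_k\in\mathbb R^N$ satisfy $\|v_i\|_1\le a$ and $\|v_i\|_2\le\sigma$, there are signs with*
$$\Big\|\sum_i\pm v_i\Big\|_\infty=O\big(\min\{a,\sigma\sqrt{\log 2N}\}\big).$$

**Lemma 3.** *For every even $P\ge2$, there is a bipartite multigraph on $P$ vertices, formed by three perfect matchings, with the following property. If $z\ge0$ has at most $P/2$ nonzero coordinates, then*
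$$\sum_{\text{edges }(p,q)}|z_p-z_q|\ge\frac1{12}\sum_pz_p.$$

*Proof:* By [15], there is such a multigraph with second eigenvalue at most $2\sqrt2$. Its edge expansion is at least $(3-2\sqrt2)/2>1/12$. Apply this to the sets $\{p:z_p>s\}$ and integrate over $s\ge0$. ∎

We need Lemma 2 for choices among more than two options. The reduction is the standard one of [14].

**Corollary 1.** *Let $U_1,\dots,U_k$ be finitely supported random vectors in $\mathbb R^N$, with $\|U_i\|_1\le a$ and $\|U_i\|_2\le\sigma$. There are values $u_i$ in their supports such that*
$$\Big\|\sum_i(u_i-\mathbb EU_i)\Big\|_\infty=O\big(\min\{a,\sigma\sqrt{\log 2N}\}\big).$$

*Proof:* By approximation, assume all probabilities are multiples of $2^{-j}$. If $j\ge1$, each $U_i$ has an even number of values whose probability is an odd multiple of $2^{-j}$. Pair these values. In each pair $(u,u')$, move mass $2^{-j}$ from one value to the other, choosing the directions by applying Lemma 2 to all the differences $u-u'$.

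All probabilities are now multiples of $2^{-j+1}$, and the total mean has moved by $2^{-j}$ times the stated bound. Repeat until $j=0$ and sum the errors. ∎

## 3 Scheduling with Windows

We give each hop a *window*, which is a probability distribution on slots. The *load* $\ell_v(t)$ of port $v$ is the sum of the probabilities that its hops assign to slot $t$. Its *cumulative load* is $\sum_{s\le t}\ell_v(s)$.

Windows are narrowed in steps. In a step of *span* $m$, every route is cut into segments of at most $m$ consecutive hops. Each segment has one random outcome, which determines new windows for all its hops. The mean of a new window must equal the old window, so supports can only shrink. We then fix the outcomes using the next lemma.

Write $\nabla^2f(t)=f(t+1)-2f(t)+f(t-1)$. For a power of two $W$, call $f:\mathbb Z\to\mathbb R$ *$W$-smooth* if it vanishes outside $4W$ consecutive integers and $\sum_t|\nabla^2f(t)|\le12/W$.

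**Lemma 4.** *In a step of span $m$, suppose each hop is given a $W$-smooth function $f$ that depends on the outcome of its segment. Suppose $W$ and the number of outcomes per segment are at most $(2nC)^4$. Then the outcomes can be fixed so that, for every port $v$ and every $t$,*
$$\Big|\sum_{\text{hops using }v}\big(f(t)-\mathbb Ef(t)\big)\Big|\le\beta(m):=c\min\{m,\sqrt{m\Lambda}\},$$
*where $c$ is an absolute constant.*

*Proof:* For a finitely supported $g:\mathbb Z\to\mathbb R$, define $\hat g$ as follows. If $W$ divides $t$, let $\hat g(t)=g(t)$. Otherwise, let $\delta<W$ be the largest power of two dividing $t$, and set
$$\hat g(t)=\sqrt{W/\delta}\,\Big[g(t)-\frac{g(t-\delta)+g(t+\delta)}2\Big].$$
The points $t\pm\delta$ are multiples of $2\delta$. Induction from large $\delta$ to small therefore gives
$$\|g\|_\infty\le\Big(1+\sum_{\delta<W}\sqrt{\delta/W}\Big)\|\hat g\|_\infty\le4\|\hat g\|_\infty. \tag{1}$$

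Now let $f$ be $W$-smooth. Then $|f|\le48$, and at most four multiples of $W$ lie in its support. At any other $t$, the bracket equals
$$-\frac12\sum_{|s-t|<\delta}(\delta-|s-t|)\,\nabla^2f(s).$$
For fixed $\delta$, these ranges of $s$ are disjoint. The corresponding coordinates of $\hat f$ thus have absolute sum at most $6\sqrt{\delta/W}$. Hence $\|\hat f\|_1=O(1)$.

For each segment, form a vector indexed by pairs (port, integer), by placing $\hat f$ at the ports used by each hop. There are at most $2m$ such ports, and they are distinct. So the vector has $\ell_1$ norm $O(m)$ and $\ell_2$ norm $O(\sqrt m)$. Only $(2nC)^{O(1)}$ coordinates are ever nonzero. Apply Corollary 1, and then (1). ∎

The size restriction in Lemma 4 holds in every application below.

Let $\kappa_W$ be the law of the sum of two independent uniform variables on $\{0,\dots,W-1\}$. It is a tent of height $1/W$ on $2W-1$ points, and $W\kappa_W$ is $W$-smooth. We write $x+\kappa_W$ for its translate by $x$. If $Y$ is Binomial$(2,\frac12)$, the mean of the random window $WY+\kappa_W$ is $\kappa_{2W}$. Finally, let $\nu(h)$ be the largest power of two dividing $h$.

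**Procedure for Narrowing Windows**

---

INPUT: Powers of two $b$ and $m_0$, an integer $B\ge1$, and $T\in[C,2C]$.

OUTPUT: A translate of $\kappa_{bm_0}$ for every hop.

* Let $m_1$ be the least power of two with $m_1\ge\max\{D,m_0\}$. Let $K=\lceil T/(bm_1)\rceil$.
* Set $o_1=0$ and $o_{h+1}=o_h+B+4b\nu(h)$.
* Perform a step of span $m_1$, with whole routes as segments. The outcome $Z$ is uniform on $\{0,\dots,K-1\}$, and hop $h$ receives the window $o_h+bm_1Z+\kappa_{bm_1}$.
* For $m=m_1/2,m_1/4,\dots,m_0$, cut every route after each hop whose index is a multiple of $m$. Each segment has an outcome $Y\sim\text{Binomial}(2,\frac12)$, which changes each of its windows from $x+\kappa_{2bm}$ to $x+bmY+\kappa_{bm}$.
* In each step, of span $m$, fix the outcomes by Lemma 4, with $W=bm$ and $f$ equal to $W$ times the new window.

---

**Lemma 5 (Correctness of Procedure).** *The output has the following properties.*

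1. *Every load is at most $C/T+\sum_m\beta(m)/(bm)$, where $m$ ranges over the powers of two from $m_0$ to $m_1$.*
2. *All windows lie in $[0,H)$, where $H=T+2bm_1+DB+4bD\log 2D$.*
3. *If consecutive hops lie in the same final segment, the later window is the earlier one translated by at least $B$. Otherwise, every point of the later window exceeds every point of the earlier one by at least $B$.*

*Proof:* Before $Z$ is fixed, each window is the convolution of a uniform law on $Kbm_1\ge T$ points with another law. So loads are at most $C/T$. A step of span $m$ changes each load by at most $\beta(m)/(bm)$. This proves the first claim.

The second follows from $(K-1)bm_1<T$ and $\sum_{h<D}\nu(h)\le D\log2D$.

For the third, hops $h$ and $h+1$ receive the same shift in every step of span greater than $\nu(h)$. This settles the case $\nu(h)<m_0$. Otherwise, consider the moment after the step of span $2\nu(h)$. The two windows then have diameter less than $4b\nu(h)$ and differ by a translation of $B+4b\nu(h)$. Their supports only shrink afterwards. ∎

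**Remarks:** Long segments cause large rounding errors, but are rounded while their windows are wide, so the error per slot is small. Short segments need many waiting points, but each wait is short. Every scale adds only $O(bD)$ slots of waiting.

## 4 Clearance Time of Window Schedules

### 4.1 Input-Queued Networks

**Theorem 1.** *In every input-queued network,*
$$\tau^*\le C+O\big(\sqrt{CD}\log2D+D\log^22D\big).$$

*Proof:* Let $b$ be the least power of two with $b\ge\sqrt{C/D}$. Run the procedure with $m_0=1$, $B=b$ and $T=C$. Since $\beta(m)\le cm$, Lemma 5 gives
$$\ell_v(t)\le1+O(\log2D)/b,\qquad H=C+O(bD\log2D).$$

Divide the slots into frames of length $b$. Each window induces a distribution on frames. A hop placed in a frame contributes to two (port, frame) pairs. By Corollary 1 with $a=2$, we can place each hop in a frame meeting its window, so that every port has at most $b+O(\log2D)$ hops in every frame. By the third part of Lemma 5, the frames along a route strictly increase.

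Execute the frames one after another. When a frame starts, all its packets have completed their previous hops. By Lemma 1, every switch clears its share of the frame in $b+O(\log2D)$ slots. Thus
$$\tau^*\le(H/b+1)\big(b+O(\log2D)\big)=C+O\Big(\big(\tfrac Cb+bD\big)\log2D+D\log^22D\Big).$$
Finally, $C/b\le\sqrt{CD}$ and $bD\le2\sqrt{CD}+D$. ∎

### 4.2 Output-Queued Networks

An output-queued port can absorb a temporary overload by itself. We therefore need only control its cumulative load.

**Lemma 6.** *In an output-queued network, suppose each hop has a target slot in $[0,H)$, and consecutive targets on a route increase by at least an integer $B$. Suppose each port has at most $t-s+B$ targets in every interval $[s,t]$. Then $\tau^*\le H+B$.*

*Proof:* Let each port serve its hops in order of target, as early as possible but never before the target. Consider a hop with target $t$, served in a run of busy slots that begins at $s$. It and all hops before it in this run have targets in $[s,t]$. So it is served by slot $t+B-1$, which precedes the next target on its route. ∎

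**Theorem 2.** *In every output-queued network,*
$$\tau^*\le C+O(\Gamma\Lambda^2)\qquad\text{and}\qquad\tau^*\le C+O(D^2\log2C).$$

*Proof:* We use Lemma 4 in a second way. Take $f$ to be the distribution function of the new window minus that of the old. Then $\mathbb Ef=0$. If both windows are unimodal, $\sum_t|\nabla^2f(t)|$ is at most twice the sum of their heights. When $f$ is $W$-smooth, the step changes every cumulative load by at most $\beta(m)$. Call this a *cumulative step*.

*Whole routes.* Let $J=\lceil\log C\rceil$ and $B=\lceil2J\beta(D)\rceil+1$. Give hop $h$ the uniform window on $(h-1)B+\{0,\dots,C-1\}$. All loads are at most 1.

Perform cumulative steps $j=0,\dots,J-1$, with whole routes as segments. In each step, a route keeps either the left parts or the right parts of all its windows. The two parts differ in length by at most one, and are chosen with probabilities proportional to their lengths. With $W=2^{J-j}$, the old windows have length between $W/2$ and $W$, and the new ones have length at least $W/4$. So $f$ is $W$-smooth.

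At the end, each window is a single slot. A port has at most $t-s+1+2J\beta(D)$ of these slots in $[s,t]$. Lemma 6 gives
$$\tau^*\le C+DB=C+O\big(D\beta(D)\log2C\big).$$
This proves the second bound. It also proves the first when $C\ge D^{5/2}$.

*Shorter segments.* Now let $C<D^{5/2}$. Since $\tau^*\le nC$, we may assume that $\Lambda$ exceeds any fixed constant. Let $b$ be the least power of two with
$$b\ge\max\{(C/D)^{1/3},\sqrt\Lambda\},$$
and set $m_0=b^2$. The load error in Lemma 5 is at most
$$\sum_{m\ge b^2}\frac{c\sqrt\Lambda}{b\sqrt m}\le\epsilon:=\frac{4c\sqrt\Lambda}{b^2}\le\frac12,$$
where the sum is over powers of two. Put $E=3\beta(b^2)\log b$. Run the procedure with $T=C/(1-\epsilon)$ and $B=\lceil2E\rceil+1$. It returns translates of $\kappa_{b^3}$, with all loads at most 1.

Keep the final segments of $b^2$ hops. Continue halving the tents by the same rule, now using cumulative steps. In the step from $\kappa_{2W}$ to $\kappa_W$, the function $f$ is $W$-smooth. After $3\log b$ steps, each window is a single slot and cumulative loads have changed by at most $E$. The third property of Lemma 5 is preserved. So Lemma 6 applies, and
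$$\tau^*-C=O\big(\epsilon C+b^3+bD\log2D+bD\sqrt\Lambda\log b\big).$$
Here $\epsilon C=O(\Gamma\sqrt\Lambda)$ and $bD\le2\Gamma\sqrt\Lambda$. Also $b^3=O(C/D+\Lambda^{3/2})$, and $C/D\le\Gamma$ in this case. Both $\log2D$ and $\log b$ are $O(\Lambda)$. Every term is therefore $O(\Gamma\Lambda^2)$. ∎

## 5 Clearance Time of Arbitrary Policies

We now show that these bounds cannot be improved beyond logarithmic factors. Sending $C$ packets along one route of $D$ hops already gives excess $D-1$. We call this the *trivial instance*.

**Proof Intuition:** The same $C$ packets cross a sequence of ports of weight $C$. If the excess is small, few of them can be in transit at once. Between these ports, we place devices that stay busy only when two given types of packet advance equally. The pairs of types form an expander. In a short time only some of the types can advance, so many pairs are unbalanced and many ports idle.

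**Common construction:** Fix $G\ge1$ and an even $P$ with $2\le P\le C$. Let $M=\lfloor C/P\rfloor$. Call the vertices of the graph in Lemma 3 *types*, and its three matchings *colors*.

There are $G+1$ ports called *gates*. The part of the network between gates $g$ and $g+1$ is *stage* $g$. We load $M$ packets of each type, and $C-PM$ spare packets. All of them cross all the gates in order. Spare packets bypass the devices inside the stages.

Consider any schedule with clearance time $C+\Delta$, where $\Delta\le C$. Two facts will be used.

* **(F1)** A port of weight $C$ is idle in exactly $\Delta$ slots.
* **(F2)** If the same $C$ packets cross port $u$ and later port $v$, at most $\Delta$ of them are between the two at any time. Indeed, by time $t$ at most $t$ have crossed $u$, and at least $t-\Delta$ have crossed $v$.

Divide the schedule into *epochs* of $P/2$ slots, the last possibly shorter. There are at most $5C/P$ epochs. For a given stage $g$ and epoch, let $z_p$ be the number of type-$p$ packets that cross gate $g$ in the epoch. Let $R_p$ be the number of type-$p$ packets inside the stage at the start of the epoch, plus the number at its end. Write $\sum^*$ for summation over all stages and epochs.

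At most $P/2$ of the $z_p$ are nonzero, and $PM\ge C/2$. Lemma 3 and (F2), applied to the first and last gates, give
$$\sum\nolimits^*\sum_{(p,q)}|z_p-z_q|\ge\frac{GC}{24},\qquad \sum\nolimits^*\sum_pR_p\le\frac{10C\Delta}P. \tag{2}$$

Let $x_p^0=z_p$, and let $x_p^1,x_p^2,\dots$ count the type-$p$ packets that cross successive points of the stage during the epoch. Each difference $x_p^{i-1}-x_p^i$ is the change in the number of these packets between two points. Hence
$$\sum_i|x_p^i-x_p^{i-1}|\le R_p. \tag{3}$$

### 5.1 Input-Queued Networks

**Theorem 3.** *For all $C\ge1$ and $D\ge5$, there is a feed-forward input-queued instance with congestion $C$ and routes of at most $D$ hops such that*
$$\tau^*\ge C+\Omega(\sqrt{CD}+D).$$

*Proof:* Let $G=\lfloor D/5\rfloor$. If $C<4G$, the trivial instance suffices. Otherwise, choose an even $P$ with
$$\sqrt{C/G}\le P\le2\sqrt{C/G}\le C.$$

Each stage begins with a $1\times(P+1)$ switch, whose input is the gate. It ends with a $(P+1)\times1$ switch, whose output feeds the next stage. The output of the last stage is the last gate. Spare packets go directly between these two switches.

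For each edge $(p,q)$, the stage contains a $2\times2$ switch. Type $p$ crosses it from input 1 to output 2, and type $q$ from input 2 to output 1. Each type visits its three switches in order of color, so its route has $5G$ hops. Each $2\times2$ switch is also loaded with $C-M$ one-hop packets on $(1,1)$ and as many on $(2,2)$. All its ports then have weight $C$.

Fix a schedule. If $\Delta>C$, then $\Delta\ge\sqrt{CG}$ and we are done. Otherwise, let $x_p$ and $x_q$ count the packets of the two types that cross a given $2\times2$ switch in an epoch. Input 1 is busy for exactly $x_p-x_q$ more slots than output 1. So $|x_p-x_q|$ is at most the number of idle slots of these two ports in the epoch. By (F1), its sum over epochs is at most $2\Delta$.

By (3), $|z_p-z_q|\le|x_p-x_q|+R_p+R_q$. There are $3GP/2$ such switches, and each type lies on three edges. Summing and using (2),
$$\frac{GC}{24}\le3GP\Delta+\frac{30C\Delta}P\le36\sqrt{CG}\,\Delta.$$
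Thus $\Delta\ge\sqrt{CG}/864$. Since $C\ge4G$ and $G\ge D/10$, the theorem follows. ∎

### 5.2 Output-Queued Networks

Here no hop ties two ports together. We replace $k$ of the $2\times2$ switches by a line of port pairs, each of which tests a different signed sum of the $k$ imbalances.

**Theorem 4.** *For all $C\ge1$ and $D\ge2$, there is a feed-forward output-queued instance with $O(D^2)$ ports, congestion $C$ and routes of at most $D$ hops such that*
$$\tau^*\ge C+\Omega\big(\Gamma/\sqrt{\log D}\big).$$

The proof needs the following lemma, which is proved afterwards.

**Lemma 7.** *There is a constant $c_0\ge1$ with the following property. For $k\ge2$ and $r=\lceil c_0k\log k\rceil$, there are $A_1,\dots,A_r\in\{-1,1\}^k$ such that all $\zeta_0,\dots,\zeta_r\in\mathbb R^k$ satisfy*
$$\sum_{i=1}^r|\langle A_i,\zeta_i\rangle|\ge\frac r{\sqrt k}\Big(\frac14\|\zeta_0\|_1-\sum_{i=1}^r\|\zeta_i-\zeta_{i-1}\|_1\Big).$$

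*Proof of Theorem 4:* Let $k\ge2$ be the largest integer for which
$$r=\lceil c_0k\log k\rceil\le D/20\qquad\text{and}\qquad k^{3/2}\log k\le C/D. \tag{4}$$
If there is none, then $D=O(1)$ or $C=O(D)$, and the trivial instance suffices. Otherwise, maximality gives
$$\sqrt k=\Omega\Big(\min\Big\{\sqrt{D/\log D},\ \big(C/(D\log D)\big)^{1/3}\Big\}\Big).$$
So it is enough to prove $\Delta=\Omega(D\sqrt k)$. Set
$$G=\Big\lfloor\frac{D-3}{12r}\Big\rfloor,\qquad P=2k\lceil r/\sqrt k\rceil.$$
Then $G\ge1$, $Gr=\Omega(D)$, and $2r\sqrt k\le P\le4r\sqrt k\le C$.

*The network.* Divide the edges of each color into $P/2k$ *bundles* of $k$ edges. In every stage, each bundle has $r$ *positions*, and position $i$ consists of two ports $i^+$ and $i^-$.

Let $e=(p,q)$ be an edge of the bundle. If $A_i(e)=1$, type $p$ uses $i^+$ and type $q$ uses $i^-$. If $A_i(e)=-1$, they exchange ports. Each type visits its three bundles in order of color, and the positions of each bundle in order. Every such port is used by $kM$ typed packets.

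Next, add $P/2k$ *filler routes*, with $C-kM$ packets each. Filler route $j$ starts at an entry port of its own. It passes through bundle $j$ of every color in every stage, using the ports $1^+,1^-,\dots,r^+,r^-$ in order. It ends at an exit port of its own. A further $kM$ packets go directly from this entry port to this exit port.

All the ports named so far have weight $C$. By (F2), each filler route has at most $\Delta$ packets in transit at any time.

To obtain a directed graph, make the named ports vertex-disjoint links. Add a connecting link whenever one follows another on some route. Connecting links have weight at most $C$. The graph is acyclic, and routes have at most $12Gr+3\le D$ hops. There are $O(GPr/k)=O(D^2)$ links.

*The estimate.* Fix a schedule. We may assume $\Delta\le C$, since $C\ge D\sqrt k$. For a stage, an epoch and a bundle, let $x_p^i$ count the type-$p$ packets that cross position $i$ in the epoch, with $x_p^0=z_p$. For $e=(p,q)$, put $\zeta_i(e)=x_p^i-x_q^i$.

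Typed packets keep $i^+$ busy for $\langle A_i,\zeta_i\rangle$ more slots than $i^-$. This difference must be made up by idle slots, or by a change in the number of filler packets between the two ports. Hence
$$|\langle A_i,\zeta_i\rangle|\le I_i+F_i.$$
Here $I_i$ counts the idle slots of the two ports in the epoch. The term $F_i$ is the number of filler packets between them at the start of the epoch, plus the number at its end.

Sum over positions, bundles, stages and epochs. The positions contain $3GPr/k$ ports, so by (F1) the terms $I_i$ total $3GPr\Delta/k$. The terms $F_i$ total at most
$$2\cdot\frac{5C}P\cdot\frac P{2k}\cdot\Delta=\frac{5C\Delta}k.$$
Bound the left side from below by Lemma 7, followed by (3) and (2). Each type lies in three bundles, so
$$\frac r{\sqrt k}\Big(\frac{GC}{96}-\frac{30C\Delta}P\Big)\le\frac{3GPr\Delta}k+\frac{5C\Delta}k.$$
Dividing by $GCr/\sqrt k$ and using the bounds on $P$,
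$$\frac1{96}\le\frac{20\Delta}{Gr\sqrt k}+\frac{12r\Delta}C.$$
Thus $\Delta=\Omega(\min\{D\sqrt k,\,C/r\})$. By (4), $C/r=\Omega(D\sqrt k)$. This proves the theorem. ∎

*Proof of Lemma 7:* Choose all entries of the $A_i$ as independent uniform signs. For a sequence $\zeta$, write
$$V=\sum_i\|\zeta_i-\zeta_{i-1}\|_1,\qquad S(\zeta)=\sum_i|\langle A_i,\zeta_i\rangle|.$$
Let $\mathcal Z$ be the set of sequences with $\|\zeta_0\|_1+V\le1$, and let $\eta_i$ be further independent signs. The symmetrization inequality and the contraction principle [12, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give
$$\mathbb E\sup_{\mathcal Z}|S-\mathbb ES|\le4\,\mathbb E\sup_{\mathcal Z}\Big|\sum_i\eta_i\langle A_i,\zeta_i\rangle\Big|.$$
By summation by parts, the supremum on the right is at most $\max_{e,j}|\sum_{i\ge j}\eta_iA_i(e)|$. This is a maximum of $rk$ sums, each of at most $r$ independent signs. So the right side is at most $4\sqrt{2r\ln(2rk)}$, which is at most $r/(4\sqrt k)$ if $c_0$ is large enough.

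By homogeneity, some choice of the $A_i$ therefore satisfies, for every $\zeta$,
$$S(\zeta)\ge\mathbb ES(\zeta)-\frac r{4\sqrt k}\big(\|\zeta_0\|_1+V\big).$$
Khintchine's inequality gives
$$\mathbb E|\langle A_i,\zeta_i\rangle|\ge\frac{\|\zeta_i\|_2}2\ge\frac{\|\zeta_i\|_1}{2\sqrt k}\ge\frac{\|\zeta_0\|_1-V}{2\sqrt k}.$$
Summing over $i$ and substituting proves the lemma. ∎

## 6 Throughput Optimality

Since the coefficient of $C$ in Theorem 1 is exactly one, the standard batching argument (see, e.g., [9]) loses no throughput. Consider a fixed input-queued network with routes of at most $D$ hops. Let $a_v(t)$ count the packets that arrive by time $t$ and whose routes use port $v$. As in [10], assume only that $a_v(t)/t\to\lambda_v$ with probability one.

The *batch policy* clears all packets present by the schedule of Theorem 1, holding new arrivals for the next batch. If the network is empty, it waits one slot.

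**Corollary 2.** *Without arrivals, the batch policy meets the bound of Theorem 1. If $\lambda_v<1$ for every port, it is rate stable: with probability one, the backlog at time $t$ is $o(t)$.*

*Proof:* The first claim is immediate. For the second, let batch $j$ start at time $t_j$ and last $L_j$ slots. Its congestion is at most $(\max_v\lambda_v)L_{j-1}+o(t_j)$. Choose $\rho$ with $\max_v\lambda_v<\rho<1$. By Theorem 1, $L_j\le\rho L_{j-1}+o(t_j)$, so
$$L_j/t_j\le\rho\,L_{j-1}/t_{j-1}+o(1).$$
Hence $L_j/t_j\to0$. Every packet present during batch $j$ arrived in $[t_{j-1},t_{j+1}]$, and there are $o(t_j)$ such packets. ∎

## 7 Discussion

The heaviest port still determines the clearance time of a network to first order, once $C$ is large compared with $D$. The next term depends on the architecture. With input queues, two ports must act in the same slot, and a wait of about $b$ slots per hop goes with an idle fraction of about $1/b$. With output queues, the same wait brings the idle fraction down to about $1/b^2$, and a wait of about $\sqrt D$ removes it. Theorems 3 and 4 show that the resulting exponents are the correct ones.

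Several questions remain. The logarithmic gaps are open, as is the order of the excess for input-queued networks with two, three or four hops. We also do not know whether the excess of an output-queued network is bounded by a function of $D$ alone.

Finally, the schedules here are computed centrally for a whole batch. Only the work inside each frame of Theorem 1 is left to the port-based policies of [10]. It would be interesting to know whether a slot-by-slot rule based on port weights can attain the same bounds.
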